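# Gradient Descent Learns a Deep Non-overlapping Convolutional Network End to End

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a deep convolutional network with one kernel per layer and non-overlapping patches, on labels generated by a planted network. We prove that plain gradient descent with batch normalization, started at random and run on all layers at once, recovers every kernel. The depth is arbitrary, and the sample size and running time are polynomial in the input dimension, with an exponent independent of the depth. We assume smooth activations, diffuse kernels and i.i.d. sub-Gaussian input coordinates. For tanh networks on Gaussian inputs, one random start succeeds with high probability once the kernel lengths are large compared with the square of the depth. In general, polynomially many restarts suffice, even for kernels of large constant length. The error tends to zero at the parametric rate, up to a logarithm. We also show that correlational query algorithms cannot avoid a polynomial dependence on the input dimension.

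## 1 Introduction

Deep convolutional neural networks (CNNs) are trained by a simple recipe: draw the weights at random, normalize the layers, and follow the gradient of the training loss in all layers at once. Little theory explains why this should find the features that generated the data. Du et al. [11] asked whether randomly initialized gradient descent learns networks with multiple layers, and answered the question for a non-overlapping CNN with one hidden layer.

Oymak and Soltanolkotabi [15] took up this model at arbitrary depth $D$. Their estimator, DeepTD, is the best rank-one approximation of a tensor built from the data. For kernels of length $d$, its error bound contains a term of order $D/\sqrt d$ that more data does not remove. They left open whether the estimator can be computed efficiently, and suggested using it to initialize gradient descent.

In this paper we show that gradient descent needs no such help. From a random start it learns the network in polynomial time at every depth. Our first observation is that, throughout a region that contains typical starting points, the gradient in each layer points nearly at that layer's planted kernel. This holds even when the gradient is exponentially small in $D$. Our second observation is that near the planted network, a suitably weighted worst layer always supplies a descent direction, which removes all bias. To our knowledge, this is the first global convergence theorem for gradient descent in this model beyond one hidden layer.

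## 2 Problem formulation and models

**Definition 2.1 (Non-overlapping convolution).** For $w\in\mathbb R^d$ and $z\in\mathbb R^{dq}$, the vector $w\boxast z\in\mathbb R^q$ has entries $(w\boxast z)_i=\sum_{j\le d}w_jz_{(i-1)d+j}$.

**Definition 2.2 (Normalization).** The operation $\mathrm{BN}$ subtracts a layer's mean and divides by its standard deviation. Both are computed over all positions and over the data. *Batch* normalization [13] uses the training set, and *population* normalization uses the input distribution.

- **Dimensions.** There are $D$ kernels, of lengths $d_1,\dots,d_D$. The input dimension is $p=\prod_\ell d_\ell$ and the number of weights is $N=\sum_\ell d_\ell$.
- **Student.** Given kernels $w=(w^{(1)},\dots,w^{(D)})$ and activations $\psi_\ell$, set
$$x^{(0)}=x,\qquad x^{(\ell)}=\psi_\ell\big(\mathrm{BN}(w^{(\ell)}\boxast x^{(\ell-1)})\big).$$
The output $\mathrm{BN}(x^{(D)})$ is written $\hat F_w(x)$ under batch normalization and $F_w(x)$ under population normalization. Both depend only on the directions $\bar w^{(\ell)}=w^{(\ell)}/\|w^{(\ell)}\|_2$.
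- **Teacher.** The planted function $f$ has the same architecture, with unit kernels $k^{(\ell)}$, activations $\phi_\ell$ and population normalization.

Fix $L\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line. They never depend on $D$ or the $d_\ell$.

**Assumption 1 (Data).** The coordinates of $x$ are i.i.d. with mean $0$, variance $1$ and $\mathbb Ee^{x_1^2/L^2}\le2$. The label satisfies $\mathbb E[y\mid x]=f(x)$ and $\mathbb Ee^{|y-f(x)|/L}\le2$.

**Assumption 2 (Activations).** The derivatives of $\phi_\ell$ and $\psi_\ell$ of orders $1$ to $7$ are continuous and bounded by $L$. Moreover $\mathbb E[\phi_\ell'(Z)\psi_\ell'(Z')]\ge1/L$ for every jointly Gaussian pair of standard normal variables $Z,Z'$.

**Assumption 3 (Diffuseness).** Each $\eta_\ell:=\|k^{(\ell)}\|_4^2$ is at most a small constant $\eta_0=\eta_0(L)$.

These assumptions are in force throughout. Assumption 2 covers any combination of tanh, sigmoid, softplus and the identity. We have $d_\ell^{-1/2}\le\eta_\ell\le\mu d_\ell^{-1/2}$, where $\mu=\max_\ell\sqrt{d_\ell}\|k^{(\ell)}\|_\infty$ is the diffuseness parameter of [15].

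Up to an affine change of the output, every non-constant network of [15] has the form of our teacher. One absorbs the mean and scale of each pre-activation into $\phi_\ell$, and Assumption 2 then refers to the rescaled activations.

We call $\phi$ *odd* if $\phi-\phi(0)$ is an odd function. The *symmetric case* is the case in which all activations are odd and $x_1$ has a symmetric law.

## 3 Algorithm: gradient descent with batch normalization

Given $n\ge2$ independent examples, we minimize
$$\mathcal L(w,\gamma)=\frac1{2n}\sum_{i=1}^n\big(y_i-\gamma\hat F_w(x_i)\big)^2 .$$
The initial kernels $w_0^{(\ell)}$ are independent and uniform on the unit spheres, and $\gamma_0=0$. The update is
$$(w_{t+1},\gamma_{t+1})=(w_t,\gamma_t)-\tau\nabla\mathcal L(w_t,\gamma_t).\tag{3.1}$$
There is one step size and one training set, and the gradient passes through the batch statistics. An iteration costs $O(np)$ arithmetic operations and activation evaluations.

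Because the output is normalized,
$$\mathcal L=\text{const}-\gamma\hat\rho(w)+\gamma^2/2,\qquad \hat\rho(w)=\frac1n\sum_iy_i\hat F_w(x_i).\tag{3.2}$$
The population counterpart of $\hat\rho$ is $\rho(w)=\mathbb E[f(x)F_w(x)]$.

For intuition, let $m_\ell=\langle \bar w^{(\ell)},k^{(\ell)}\rangle$. If all pre-activations were jointly Gaussian, the teacher–student correlation at layer $\ell$ would obey $\rho_\ell=K_\ell(m_\ell\rho_{\ell-1})$ with $K_\ell$ increasing. The gradient in each layer would then point at its planted kernel. However, at a random start $\rho$ is roughly $d^{-D/2}$, while the error of the central limit theorem is roughly $d^{-1/2}$. We therefore need error bounds that are *relative* to the signal, for gradients as well as values, and that do not accumulate with depth.

## 4 Main results

We first compare the empirical and population correlations. We then describe the population gradient, and finally combine the two.

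### 4.1 Concentration of the empirical gradient

Let $\mathcal W$ be the set of $w$ with $\|w^{(\ell)}\|_2\ge1$ and $\|\bar w^{(\ell)}\|_\infty\le c_*/2$ for all $\ell$. The constant $c_*$ is fixed in Lemma 8.1.

**Theorem 4.1.** Let $n\ge C^DpN\log n$. With probability at least $1-1/n$, every $w\in\mathcal W$ satisfies
$$|\hat\rho(w)-\rho(w)|+\|\nabla\hat\rho(w)-\nabla\rho(w)\|_2+\|\hat F_w-F_w\|_{L^2}\le\Delta:=C^D\sqrt{\frac{N\log n}{n}},$$
and the first two derivatives of $\rho$ and $\hat\rho$ are bounded by $C^D$ on $\mathcal W$.

### 4.2 Direction of the population gradient

For $k=k^{(\ell)}$ and $u\in\mathbb R^{d_\ell}$, the following quantity measures the non-Gaussian corrections:
$$\xi_\ell(u)=\sum_i|u_i|(|k_i|+|u_i|)^3+\Big|\sum_ik_i^2u_i\Big|+\Big|\sum_ik_iu_i^2\Big|+\Big|\sum_iu_i^3\Big|.$$
In the symmetric case we keep only the first sum.

**Definition 4.2 (Good region).** For a small constant $c_0$, let $\mathcal R$ be the set of unit kernels such that, for all $\ell$,
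$$\|w^{(\ell)}\|_4\le8\sqrt{\eta_\ell}\qquad\text{and}\qquad \xi_\ell(w^{(\ell)})\le c_0m_\ell .$$

**Theorem 4.3.** Let $w\in\mathcal R$.

(a) We have $\rho(w)\ge c^D\prod_\ell m_\ell$. The gradient with respect to $w^{(\ell)}$ is
$$\nabla_\ell\rho(w)=a_\ell\,\big(I-w^{(\ell)}w^{(\ell)\top}\big)\big(k^{(\ell)}+e_\ell\big),$$
where $c^D\prod_{j\ne\ell}m_j\le a_\ell\le C^D$ and $\|e_\ell\|_2\le C\eta_\ell$.

(b) Suppose also that $\psi_\ell=\phi_\ell$ for all $\ell$, and that $\theta_{\max}=\max_\ell\|w^{(\ell)}-k^{(\ell)}\|_2$ is at most a constant $c_1$. Then
$$\|\nabla\rho(w)\|_2\ge c^D\theta_{\max},\qquad 1-\rho(w)\le C^D\theta_{\max}^2 .$$

Neither the angular error in (a) nor the radius in (b) depends on the depth.

### 4.3 Learning the convolutional kernels

Set $\kappa_\ell=\eta_\ell$ in the symmetric case, and $\kappa_\ell=\eta_\ell+|\mathbf 1^\top k^{(\ell)}|/\sqrt{d_\ell}$ otherwise. Let $\sigma_\ell$ be the sign of $\langle w_0^{(\ell)},k^{(\ell)}\rangle$.

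**Theorem 4.4 (Main theorem).** Let $0<\delta\le1$, $0<\tau\le C^{-D}$ and $n\ge C^D\delta^{-4}pN\log n$. With probability at least $1-\delta-1/n-C\sum_\ell\kappa_\ell$, the iterates (3.1) satisfy the following for all $t\ge C^D\delta^{-4}p\log n/\tau$.

(a) For every $\ell$, $\ \|\bar w_t^{(\ell)}-\sigma_\ell k^{(\ell)}\|_2\le C\eta_\ell$.

(b) Suppose $\psi_\ell=\phi_\ell$ for all $\ell$, and $\sigma_1\cdots\sigma_\ell=1$ for each $\ell$ at which $\phi_\ell$ is not odd. Then
$$\max_\ell\|\bar w_t^{(\ell)}-\sigma_\ell k^{(\ell)}\|_2^2+\mathbb E_x\big(\gamma_t\hat F_{w_t}(x)-f(x)\big)^2\le C^D\,\frac{N\log n}{n}.$$

Since $p\ge2^D$, every factor $C^D$ is a fixed polynomial in $p$. Taking $\tau=C^{-D}$ thus gives error $\varepsilon$ in time polynomial in $p$, $1/\varepsilon$ and $1/\delta$, uniformly in the depth. If all kernels have length $d$, both $d$ and $D$ grow, and $\delta$ is fixed, then $p^{1+o(1)}$ samples and iterations suffice.

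For tanh networks on Gaussian inputs the sign condition is empty, and $\sum_\ell\kappa_\ell\le\mu D/\sqrt{\min_\ell d_\ell}$. This quantity is the error floor in the guarantee of [15]. Here it only bounds the probability of a bad start. Part (a) also holds when the student uses the wrong activations.

## 5 Restarts and the role of the input dimension

For softplus, Theorem 4.4(b) needs favorable initial signs. The probability bound is also vacuous when the kernels are short relative to the depth. Restarts remove both restrictions.

**Theorem 5.1.** Let $\psi_\ell=\phi_\ell$ for all $\ell$, and take $n,\tau,t$ as in Theorem 4.4 with $\delta=1$. With probability at least $1-1/n$ over the data, the bound in Theorem 4.4(b) holds, with all $\sigma_\ell=1$, for a set of initializations of probability at least $c^D$.

Thus $C^D\le p^{O(1)}$ independent runs contain a successful one with high probability. No relation between depth and kernel length is required. Among the final iterates lying in $\mathcal W$, the one with largest $\hat\rho$ has $1-\rho\le C^D\Delta$, by Theorem 4.1.

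Our sample size grows with $p$, whereas that of [15] grows with $N$. The next result shows that this is inherent for a broad class of methods. A *correlational query* of tolerance $\varepsilon$ submits a function $q$ with $\mathbb Eq(x)^2\le1$ and receives $\mathbb E[yq(x)]$ up to an adversarial error $\varepsilon$. The labels enter the population squared-loss gradient of any network, and the DeepTD tensor, only through such correlations.

**Theorem 5.2.** Let all $d_\ell=d\ge C$, and let Assumption 2 hold with $\psi_\ell=\phi_\ell$. Let $K\ge16$ and $(CK)^{D/2}p^{-1/2}\le\varepsilon^2\le1/4$. Suppose an algorithm makes $Q$ correlational queries of tolerance $\varepsilon$. Suppose that for every teacher with all $\eta_\ell\le4/\sqrt d$, it attains mean squared error at most $1/2$ relative to $f$, with probability at least $1/2$. Then
$$Q+1\ge\varepsilon^2\lfloor e^{KD/16}\rfloor/4 .$$

Take $K=\log^2d$ and let $d\to\infty$. Polynomially many queries then require tolerance at most $p^{-1/4+o(1)}$, which is the accuracy of an average over $p^{1/2-o(1)}$ samples.

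## 6 Related work

**Planted convolutional networks.** Brutzkus and Globerson [4] proved global convergence for one ReLU filter followed by fixed pooling. Du et al. [11] added an unknown linear output layer, and showed that the initial signs can decide between a global and a spurious minimum. Cao and Gu [5] obtained tight sample bounds for that model with a modified gradient. These results concern $D\le2$. They allow ReLU and need no diffuseness, so our theorem does not contain them. The deep model and the role of diffuseness come from [15].

**Gradient methods for deep networks.** Kernel-regime analyses such as [10] fit the training data without recovering planted features. Allen-Zhu and Li [1] use a variant of stochastic gradient descent to learn a structured class of quadratic-activation networks of slowly growing depth. Dandi et al. [7] study tree-structured targets close to ours. They analyze layerwise training of three layers and, at larger depth, one stage given the lower features. Ren et al. [17] and Daniely [8] reach arbitrary depth by layerwise training, for random grammars and hierarchies of labels respectively.

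**Techniques.** The Gaussian recursion in Section 3 goes back to [9, 16]. The weak initial signal is familiar from tensor PCA [3], for which query lower bounds appear in [12]. Scale invariance under batch normalization is exploited in [2, 14]. We use Lindeberg replacement and a resampling interpolation, and our backward induction is in the spirit of invariant-cone arguments. The counting step in Theorem 5.2 is standard [6, 18].

## 7 Conclusion

Gradient descent with batch normalization recovers deep non-overlapping CNNs in polynomial time at every depth. Our analysis does not cover ReLU, overlapping patches, several kernels per layer, or trainable scales and shifts in the hidden normalizations. The constants are not optimized, so the smallest admissible kernel length is large. The gap between our upper bound of about $p$ samples and the correlational barrier of about $\sqrt p$ also remains open.

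## 8 Proofs

The small constants are chosen in the order $c_*,c_0,c_1,\eta_0$, with $8\sqrt{\eta_0}\le c_*/4$.

### 8.1 Useful definitions and lemmas

Take all kernels to be unit vectors. Let $U_\ell$ and $V_\ell$ be the first entry of layer $\ell$ in the teacher and in the population student, standardized to mean $0$ and variance $1$. Thus $U_0=V_0=x_1$, $U_D=f(x)$ and $V_D=F_w(x)$. Put $\rho_\ell=\mathbb EU_\ell V_\ell$.

When a layer $\ell$ is fixed, we drop its index from $k,w,m,\xi,\eta,\phi,\psi$ and write $(U,V)=(U_{\ell-1},V_{\ell-1})$. Since patches do not overlap,
$$U_\ell=\hat\phi(S),\quad V_\ell=\hat\psi(T),\qquad S=\sum_ik_iU^i,\quad T=\sum_iw_iV^i,$$
where the $(U^i,V^i)$ are independent copies of $(U,V)$. Here $\hat\phi=(\phi-\mathbb E\phi(S))/\mathrm{sd}\,\phi(S)$, and $\hat\psi$ is defined likewise. We write $S_{-i},T_{-i}$ for the sums without the $i$th term, and $U',S'$ for independent copies of $U,S$.

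Let $z_i=|k_i|+|w_i|$. On $\mathcal R$ we have $\|z\|_4^2+\sum_iz_i^3\le C\eta$. We also use the Marcinkiewicz–Zygmund inequality: for i.i.d. centered $Y_i$ and $q\ge2$,
$$\Big\|\sum_ia_iY_i\Big\|_{L^q}\le C_q\|a\|_2\|Y_1\|_{L^q}.\tag{8.1}$$
Set $\Lambda=2L^3+1$.

**Lemma 8.1.** There is $c_*\le1/(4\Lambda)$ such that, if all kernel entries are at most $c_*$ in absolute value, the following hold at every layer.

(i) $\mathbb Ee^{8|U_\ell|}+\mathbb Ee^{8|V_\ell|}\le C$. The standard deviations of $\phi(S)$ and $\psi(T)$ lie in $[L^{-2}/2,L]$.

(ii) $\mathbb Ee^{100\Lambda|X|}\le C$ when $X$ is $S$, $T$, $\sum_ik_iV^i$, or a partial sum of one of these.

(iii) $\mathbb E[\hat\phi'(S)\hat\psi'(T)]\ge c$. This remains true for any joint law of $(U,V)$ with the same marginals.

*Proof.* Let $M_0=\max(\mathbb Ee^{8|x_1|},2e^{8\Lambda+64\Lambda^2})$. Assume inductively that $\mathbb Ee^{8|Y|}\le M_0$ for $Y=U,V$. For $|t|\le1/(2M_0)$,
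$$\mathbb Ee^{tY}\le1+t^2/2+M_0|t|^3\le e^{t^2}.$$
For small $c_*$ this gives $\mathbb Ee^{\lambda|X|}\le2e^{\lambda^2}$ for $0\le\lambda\le100\Lambda$, which is (ii). The same bound holds if some summands are replaced by Gaussian ones.

Replace the pairs $(U^i,V^i)$ one at a time by Gaussian pairs with the same covariance. By third-order Taylor expansion, this changes $\mathrm{Var}\,\phi(S)$, $\mathrm{Var}\,\psi(T)$ and $\mathbb E\phi'(S)\psi'(T)$ by $O(\sum_iz_i^3)=O(c_*)$.

Assumption 2 with independent $Z,Z'$ gives $\mathrm{sd}\,\phi(Z)\ge|\mathbb E\phi'(Z)|\ge L^{-2}$, and likewise for $\psi$. Together with the Lipschitz bound, this proves (iii) and the bounds on the standard deviations. Finally $|\hat\phi(s)|,|\hat\psi(s)|\le(\Lambda-1)(1+|s|)$, so the bound $M_0$ passes to the next layer. ∎

We take $c_*$ small enough that the lemma also holds with $2L$ in place of $L$, and assume its hypothesis from now on. For a function of two variables, define
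$$\|h\|_r=\max_{a,b\le r}\ \sup_{u,v}|\partial_1^a\partial_2^bh(u,v)|\,e^{-|u|-|v|}.$$
Define $\|h\|_r^*$ in the same way with weight $e^{-\Lambda(|u|+|v|)}$. For a function $g$, set
$$H_i[g](u,v)=\mathbb Eg(S_{-i}+k_iu,\ T_{-i}+w_iv),\qquad g_{ab}=\mathbb E\,\partial_1^a\partial_2^bg(S,T).$$

**Lemma 8.2.** Let $\|g\|_r^*\le1$ with $r\le6$. For $r\ge1,2,3$ respectively,
$$H_i[g]=g_{00}+O(z_i),\tag{8.2}$$
$$H_i[g]=g_{00}+k_ig_{10}u+w_ig_{01}v+O(z_i^2),\tag{8.3}$$
$$H_i[g]=H_i[g](0,0)+k_ig_{10}u+w_ig_{01}v+\tfrac12k_i^2g_{20}u^2+k_iw_ig_{11}uv+\tfrac12w_i^2g_{02}v^2+O(z_i^3).\tag{8.4}$$
The remainders are measured in $\|\cdot\|_r$, and they obey the same bounds after multiplication by $v$. The lemma also holds for partial sums, and for any joint law of $(U,V)$ with the same marginals.

*Proof.* By Lemma 8.1(ii) and $\Lambda z_i\le1/2$, for $a,b\le r$ we have
$$|\partial_1^a\partial_2^bH_i[g]|\le Cz_i^{a+b}e^{(|u|+|v|)/2}.$$
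Subtract the Taylor polynomial of degree $j-1$ at the origin, where $j\le r$. Each derivative of the remainder with $a,b\le r$ is at most $Cz_i^j(1+|u|+|v|)^je^{(|u|+|v|)/2}$. This follows from Taylor's formula if $a+b<j$, and directly otherwise.

The Taylor coefficients involve $\mathbb E\partial_1^a\partial_2^bg(S_{-i},T_{-i})$. This differs from $g_{ab}$ by $O(z_i)$ if $a+b\le r-1$. Since $U$ and $V$ are centered, it differs by $O(z_i^2)$ if $a+b\le r-2$. Substituting gives the three expansions. ∎

We measure the dependence between teacher and student by
$$\mathcal D(h)=\mathbb Eh(U,V)-\mathbb Eh(U',V),\qquad P=P_{\ell-1}=\sup_{\|h\|_3\le1}|\mathcal D(h)|.$$
The functional $\mathcal D$ vanishes on functions of one variable. Also $\mathcal D(uv)=\rho_{\ell-1}$, so $|\rho_{\ell-1}|\le P$. The next lemma shows that on $\mathcal R$ the correlation controls all other forms of dependence.

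**Lemma 8.3.** For any $g$,
$$|\mathbb Eg(S,T)-\mathbb Eg(S',T)|\le CP\|g\|_3^*,\tag{8.5}$$
and the same holds with the $i$th summand omitted. Moreover
$$P_\ell\le C(|m|+\xi)P_{\ell-1}\le CP_{\ell-1}.\tag{8.6}$$
On $\mathcal R$, every layer satisfies $\rho_\ell\ge cm_\ell\rho_{\ell-1}$ and $P_\ell\le C\rho_\ell$.

*Proof.* Let $\|g\|_3^*\le1$. Form $S^\lambda$ by keeping each $U^i$ with probability $\lambda$ and resampling it otherwise. A superscript $\lambda$ will refer to the pair $(S^\lambda,T)$. Differentiating in $\lambda$ gives
$$\mathbb Eg(S,T)-\mathbb Eg(S',T)=\int_0^1\sum_i\mathcal D(H_i^\lambda[g])\,d\lambda .$$
Up to functions of one variable, $H_i^\lambda[g]$ equals $k_iw_i\int_0^u\!\int_0^vH_i^\lambda[\partial_1\partial_2g]$. Apply (8.3) to the integrand with $r=2$. The double integral is a bounded map from $\|\cdot\|_2$ to $\|\cdot\|_3$, so
$$\mathcal D(H_i^\lambda[g])=k_iw_i\Big(g_{11}^\lambda\rho_{\ell-1}+\tfrac12k_ig_{21}^\lambda\mathcal D(u^2v)+\tfrac12w_ig_{12}^\lambda\mathcal D(uv^2)+O(z_i^2P)\Big).$$
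Since $\sum_i|k_iw_i|\le1$, this proves (8.5), also for partial sums. In the symmetric case the two middle terms vanish. In either case, summation gives
$$\mathbb Eg(S,T)-\mathbb Eg(S',T)=m\rho_{\ell-1}\int_0^1g_{11}^\lambda\,d\lambda+O(\xi P).$$

Taking $g=h(\hat\phi,\hat\psi)$ gives $P_\ell\le C(|m\rho_{\ell-1}|+\xi P)$, and hence (8.6). Taking $g=\hat\phi(s)\hat\psi(t)$ and using Lemma 8.1(iii) gives $\rho_\ell\ge cm\rho_{\ell-1}-C\xi P$ whenever $m\rho_{\ell-1}\ge0$.

With these constants $c\le C$, put $K=\max(P_0,4C/c)$ and require $c_0\le c/(2CK)$. If $P\le K\rho_{\ell-1}$ and $\xi\le c_0m$, then
$$\rho_\ell\ge cm\rho_{\ell-1}/2,\qquad P_\ell\le2Cm\rho_{\ell-1}\le K\rho_\ell .$$
Induction from $\rho_0=1$ completes the proof. ∎

### 8.2 Concentration of the empirical gradient (Proof of Theorem 4.1)

**Offsets.** Batch normalization couples the examples. To decouple them, introduce free offsets $\zeta_\ell=(\alpha_\ell,\beta_\ell)\in[-c,c]^2$ for $\ell\le D+1$. For $\ell\le D$, replace $\psi_\ell(t)$ in the population student by $\psi_\ell((1+\beta_\ell)t+\alpha_\ell)$. These activations satisfy Assumption 2 with $2L$, so Lemma 8.1 applies.

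For each $\omega=(w,\zeta)$ we standardize the $V_\ell$ exactly, as before. Put $X_\ell=\sum_i\bar w_i^{(\ell)}V_{\ell-1}^i$ and $X_{D+1}=V_D$. Every $X_\ell$ has mean $0$ and variance $1$ for every $\omega$.

**Derivative bounds.** Let $\partial$ be a unit directional derivative in $\omega$, and let $R=\|x\|_2+\sqrt p$. Suppose $\|w^{(\ell)}\|_2\ge1/2$ and $\|\bar w^{(\ell)}\|_\infty\le c_*$ for all $\ell$. For $Y=X_\ell$ or $V_\ell$, $0\le j\le3$ and fixed $q\ge2$, we claim
$$\|\partial^jY\|_{L^q}\le C_q^D,\qquad|\partial^jY|\le C^DR^{\max(j,1)}.\tag{8.7}$$

All derivatives of $V_{\ell-1}$ are centered, so (8.1) applies to each convolution. In the chain rule for $\partial^jV_\ell$, the derivative $\partial^jX_\ell$ enters linearly, both directly and through the mean and variance. By Lemma 8.1 this linear map has norm at most $C_q$ on $L^q$. The remaining terms are products of lower derivatives. Hölder's inequality and induction on $j$ give
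$$\|\partial^jV_\ell\|_{L^q}\le C_q\|\partial^jV_{\ell-1}\|_{L^q}+C_q^D,$$
which proves the first bound.

For the second, use the Euclidean norm of the whole layer. Convolution with $\bar w^{(\ell)}$ has operator norm $1$, and the derivatives of the population statistics are at most $C^D$. An entrywise product has norm at most the product of the norms. The same recursion therefore holds with last term $C^DR^{\max(j,1)}$.

**Uniform deviations.** Consider the statistics $X_\ell$, $X_\ell^2$, $y$ and $yV_D$, at every position. A derivative of order $j\le2$ of any of them is a sum of $O(1)$ products $ab$. Here $a\in\{1,X_\ell,y\}$ satisfies $\mathbb Ee^{c|a|}\le C$, while $\|b\|_{L^4}\le C^D$ and $|b|\le C^DR^{\max(j,1)}$.

Choose $R_0=C\sqrt{p+\log n}$ so that $\mathbb P(R>R_0)\le n^{-3}$, and put $B_j=C^DR_0^{\max(j,1)}$. For integers $q\ge2$,
$$\mathbb E\big[|ab|^q1_{R\le R_0}\big]\le B_j^{q-2}\,\mathbb E[|a|^qb^2]\le C^D(CB_j)^{q-2}q!.$$
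The truncation changes $\mathbb E[ab]$ by at most $C^D/n$.

Apply Bernstein's inequality on an $n^{-C}$-net of the unit kernels in $\mathcal W$, the offsets and the directions. The net has $e^{O(N\log n)}$ points. When all examples satisfy $R\le R_0$ and $|y|\le C\log n$, the bounds (8.7) extend the estimate off the net. Thus, with probability at least $1-1/n$, every such empirical average is uniformly within
$$C^D\sqrt{N\log n/n}+CB_jN\log n/n$$
of its mean. Since $R_0^2N\log n\le Cn$, this is at most $\Delta_0=C^D\sqrt{N\log n/n}$ for $j\le1$, and at most $C^D$ for $j=2$.

**Return to batch normalization.** Let $Q_\ell(\omega)$ be the empirical average of $(X_\ell,X_\ell^2-1)$ over examples and positions. Its expectation is identically zero. Hence $Q_\ell$ and its first derivatives are $O(\Delta_0)$, and its second derivatives are at most $C^D$.

Batch normalization is invariant under increasing affine maps of its input. By induction over layers, the batch-normalized student is therefore the offset network with
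$$\hat\zeta_\ell=\Phi(Q_\ell(w,\hat\zeta)),\qquad\Phi(q_1,q_2)=(-q_1/s,\ 1/s-1),\quad s=\sqrt{1+q_2-q_1^2}.$$
This defines $\hat\zeta$ recursively, because $Q_\ell$ depends only on earlier offsets. As $\Phi(0)=0$, each $\hat\zeta_\ell$ is $O(\Delta_0)$ and lies in the permitted range.

Differentiating gives $(I-\Phi'\partial_\zeta Q)\,\partial_w\hat\zeta=\Phi'\partial_wQ$. The matrix on the left has inverse of norm at most $2$. Hence $\|\partial_w\hat\zeta\|\le CD\Delta_0$, and one more differentiation gives $\|\partial_w^2\hat\zeta\|\le C^D$.

Finally,
$$\hat F_w=(1+\hat\beta_{D+1})V_D(w,\hat\zeta)+\hat\alpha_{D+1},\qquad F_w=V_D(w,0).$$
For unit kernels, the theorem now follows from the chain rule, (8.7), and the deviation bounds for $y$ and $yV_D$. By scale invariance, larger kernel norms only decrease the derivatives. ∎

### 8.3 Direction of the population gradient (Proof of Theorem 4.3)

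#### 8.3.1 Backpropagation on test functions

A dot denotes the derivative along a variation of the unit student kernels.

**Lemma 8.4.** On $\mathcal R$ there are functions $h_\ell(u,v)$ with $\|h_\ell-u\|_6\le Cc_0$, and numbers $J_\ell\in[c,C]$, such that every variation of the first $\ell$ kernels satisfies
$$\dot\rho=A_\ell\,\mathbb E[h_\ell(U_\ell,V_\ell)\dot V_\ell],\qquad A_\ell=\prod_{j>\ell}m_jJ_j .$$

*Proof.* Start from $h_D=u$. Suppose $h_\ell$ has been constructed, with $\|h_\ell-u\|_6$ below a small fixed threshold. Define
$$h^\circ=h_\ell-\mathbb Eh_\ell(U_\ell,V_\ell)-v\,\mathbb E[h_\ell(U_\ell,V_\ell)V_\ell],\qquad g(s,t)=h^\circ(\hat\phi(s),\hat\psi(t))\,\hat\psi'(t).\tag{8.8}$$
Then $\|g\|_6^*\le C$. Adding an affine function of $v$ to $h_\ell$ does not change $h^\circ$.

Normalization gives $\mathbb E\dot V_\ell=\mathbb EV_\ell\dot V_\ell=0$, so we may replace $h_\ell$ by $h^\circ$ in the formula for $\dot\rho$. Next, $\dot V_\ell-\hat\psi'(T)\dot T$ is a linear combination of $1$ and $V_\ell$. Both are orthogonal to $h^\circ(U_\ell,V_\ell)$. Therefore
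$$\dot\rho=A_\ell\,\mathbb E[g(S,T)\dot T],\qquad\dot T=\sum_i\dot w_iV^i+\sum_iw_i\dot V^i.\tag{8.9}$$

Write $H_i=H_i[g]$. If only the first $\ell-1$ kernels vary, (8.9) becomes $\dot\rho=A_\ell\mathbb E[\sum_iw_iH_i(U,V)\dot V]$. Set
$$J=J_\ell=g_{10}=\mathbb E[\partial_1h_\ell(U_\ell,V_\ell)\,\hat\phi'(S)\hat\psi'(T)].$$
By Lemma 8.1 and the choice of threshold, $c\le J\le C$. Define
$$h_{\ell-1}=\frac1{mJ}\Big(\sum_iw_i\big(H_i-H_i(0,0)\big)-g_{01}v\Big).\tag{8.10}$$
This satisfies the required identity, since affine functions of $v$ contribute nothing.

By (8.4), $\|h_{\ell-1}-u\|_6\le C\xi/m\le Cc_0$, which is below the threshold for small $c_0$. In the symmetric case, $h_\ell$ and $g$ are odd by induction. Then $g_{20}=g_{11}=g_{02}=0$, so the same bound holds with the smaller $\xi$. ∎

#### 8.3.2 Proof of part (a)

Changing a student kernel also changes the marginal laws of the student's units. That effect could swamp an exponentially small correlation, so we first show that it too is $O(P)$.

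At level $\ell$, let $\Pi h(v)=\mathbb Eh(U_\ell,v)$. Let $\nu_\ell$ be the distance in $\|\cdot\|_3$ from $\Pi h_\ell$ to the affine functions of $v$. We prove by downward induction that $\nu_\ell\le P_\ell$. Clearly $\nu_D=0$.

Assume $\nu_\ell\le P_\ell$, so that $\nu_\ell\le CP$ by (8.6). Subtract the nearest affine function from $h_\ell$. By (8.5), making $U_\ell$ independent of $V_\ell$ changes the two expectations in (8.8) by $O(P)$. After that change they are $O(\nu_\ell)$. Hence $\|\Pi h^\circ\|_3\le CP$. It follows that
$$\bar G(t):=\mathbb Eg(S,t)=\Pi h^\circ(\hat\psi(t))\,\hat\psi'(t)$$
and its first three derivatives are $O(Pe^{\Lambda|t|})$.

Let $G_i(t)=\mathbb Eg(S,T_{-i}+t)$. Condition on $U^i$ and apply the leave-one-out form of (8.5) to a translate of $\partial_2^jg$. For $j\le3$ this gives
$$G_i^{(j)}(t)=\mathbb E\bar G^{(j)}(T_{-i}+t)+O(Pe^{\Lambda|t|})=O(Pe^{\Lambda|t|}).\tag{8.11}$$
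For $j=1,2$, expansion (8.2) gives
$$g_{0j}-\mathbb EG_i^{(j)}(w_iV)=\mathcal D(H_i[\partial_2^jg])=O(z_iP).$$
Combining this with (8.11) yields
$$G_i^{(j)}(0)=g_{0j}+O(z_iP),\qquad|g_{0j}|\le CP\qquad(j=1,2).\tag{8.12}$$

At level $\ell-1$ we have $\Pi H_i(v)=G_i(w_iv)$. By (8.11) and (8.12), up to an affine function,
$$\sum_iw_iG_i(w_iv)=\tfrac12g_{02}v^2\sum_iw_i^3+O\Big(P\sum_i|w_i|^3z_i\Big)=O(\xi P)$$
in $\|\cdot\|_3$. In the symmetric case this uses $g_{02}=0$. Thus (8.10) gives $\nu_{\ell-1}\le C\xi P/m\le P$ for small $c_0$. This closes the induction, so (8.11) and (8.12) hold at every layer.

We can now compute the gradient. By (8.9), $\nabla_\ell\rho$ is $A_\ell(I-ww^\top)$ applied to the vector with entries
$$\mathbb E[H_i(U,V)V]=\mathcal D(vH_i)+\mathbb E[G_i(w_iV)V]=J\rho_{\ell-1}k_i+g_{01}w_i+O(z_i^2P).$$
Here we used (8.3) for the first term, and (8.11) and (8.12) for the second. The projection removes $g_{01}w$. By Lemma 8.3, the error vector has Euclidean norm at most $C\eta P\le C\eta\rho_{\ell-1}$.

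Part (a) follows with $a_\ell=A_\ell J_\ell\rho_{\ell-1}$. The bounds on $a_\ell$ and $\rho$ come from Lemmas 8.3 and 8.4. ∎

#### 8.3.3 Proof of part (b)

We now compare with the diagonal $u=v$ in place of the independent coupling. Put
$$\theta_\ell=\|w^{(\ell)}-k^{(\ell)}\|_2,\qquad\epsilon_\ell=\|U_\ell-V_\ell\|_{L^2},\qquad s_\ell=\theta_\ell+\epsilon_{\ell-1}.$$
Both $S-T$ and $S_{-i}-T_{-i}$ have $L^2$ norm at most $s_\ell$. Since $\phi=\psi$, the normalizing constants in $\hat\phi$ and $\hat\psi$ differ by $O(s_\ell)$. Hence $\hat\phi(t)-\hat\psi(t)=O(s_\ell(1+|t|))$, and its derivatives are $O(s_\ell)$. In particular $\epsilon_\ell\le Cs_\ell$. Iterating from $\epsilon_0=0$ gives $1-\rho=\epsilon_D^2/2\le C^D\theta_{\max}^2$.

**Influence of the higher layers.** Let
$$\chi_\ell=\sup_ve^{-2|v|}\Big|\frac{d^2}{dv^2}h_\ell(v,v)\Big|,\qquad\text{so that }\chi_D=0 .$$
Subtract from $h_\ell$ the tangent line of $v\mapsto h_\ell(v,v)$ at $0$. Replacing $U_\ell$ by $V_\ell$ changes the two expectations in (8.8) by $O(\epsilon_\ell)$. After that change they are $O(\chi_\ell)$. Using also the bound on $\hat\phi-\hat\psi$, we get
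$$\Big|\frac{d^j}{dt^j}g(t,t)\Big|\le C(\chi_\ell+s_\ell)e^{2\Lambda|t|}\qquad(j\le2).\tag{8.13}$$

Next,
$$\frac{d^2}{dv^2}H_i(v,v)=w_i^2\,\mathbb E(\partial_1+\partial_2)^2g(S_{-i}+k_iv,\ T_{-i}+w_iv)+O\big(z_i|k_i-w_i|e^{|v|}\big).$$
Replacing the first argument of $g$ by the second changes the expectation by $O(s_\ell e^{2|v|})$, after which (8.13) applies. Now use (8.10), $m\ge1/2$, $\sum_i|w_i|^3\le C\eta$ and $\sum_iz_i^2|k_i-w_i|\le C\eta\theta_\ell$. For a constant $C_2\ge1$ we obtain
$$\chi_{\ell-1}\le C_2\eta_0(\chi_\ell+s_\ell),\qquad\epsilon_\ell\le C_2s_\ell .$$

**Choice of a layer.** Let $B\ge2C_2$ be a large constant. Choose $\ell$ to maximize $\theta_\ell B^{-\ell}$, and put $\theta=\theta_\ell$. We may assume $\theta>0$. Since $s_j\le\theta_j+C_2s_{j-1}$, we have $s_j\le2\theta B^{j-\ell}$ for all $j$. If $C_2\eta_0B\le1/2$, it follows that
$$\epsilon_{\ell-1}\le2C_2\theta/B,\qquad s_\ell\le2\theta,\qquad\chi_\ell\le\sum_{j>\ell}(C_2\eta_0)^{j-\ell}s_j\le2\theta .$$

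Vary only this layer, in the direction $\dot w=k-mw$. Then $\dot w\perp w$ and $\theta^2/2\le\|\dot w\|_2^2\le\theta^2$. Also
$$S-T-\dot T=\sum_ik_i(U^i-V^i)-\theta^2T/2,$$
which has $L^2$ norm at most $\epsilon_{\ell-1}+\theta^2$. Taylor's formula, Hölder's inequality, Lemma 8.1(ii) and (8.1) give
$$\mathbb E[g(S,T)\dot T]=\mathbb E[g(T,T)\dot T]+\mathbb E[\partial_1g(T,T)\dot T^2]+O(\theta^2/B+\theta^3).\tag{8.14}$$

For the first term, put $b(t)=g(t,t)$. By (8.13), $\mathbb E[b(T)V^i]=w_i\mathbb Eb'(T)+O(w_i^2\theta)$. Since $\dot w\perp w$, the first term is $O(\eta\theta^2)$.

For the second term, put $b(t)=\partial_1g(t,t)$. Expanding in $V^i$ and $V^j$ gives, for $i\ne j$,
$$\mathbb E[b(T)(V^i)^2]=\mathbb Eb(T)+O(|w_i|),\qquad\mathbb E[b(T)V^iV^j]=w_iw_j\big(\mathbb Eb''(T)+O(|w_i|+|w_j|)\big).$$
Using $\dot w\perp w$ again, the second term equals $\|\dot w\|_2^2(\mathbb Eb(T)+O(\sqrt\eta))$. Moreover $\mathbb Eb(T)=J+O(\theta)$.

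Thus (8.14) is at least $\theta^2\big(c-C(1/B+\theta+\sqrt{\eta_0})\big)$, with $c$ and $C$ independent of $B$. Choose $B$ large, and then $c_1$ and $\eta_0$ small. By (8.9),
$$\|\nabla_\ell\rho\|_2\ge cA_\ell\theta\ge c^DB^{-D}\theta_{\max}.\qquad∎$$

### 8.4 Learning the kernels (Proofs of Theorems 4.4 and 5.1)

Fix a layer. Call a unit vector $u$ *admissible* if $\|u\|_4\le2\sqrt\eta$ and $\xi(u)\le c_0|\langle u,k\rangle|/8$. We need two lemmas, whose proofs are deferred to Sections 8.4.1 and 8.4.2.

**Lemma 8.5.** A uniform unit vector $u$ is admissible with probability at least $1-C\kappa$. With probability at least $c$, it is admissible and $\langle u,k\rangle\ge d^{-1/2}$. Also, $\|u\|_4\le2d^{-1/4}$ with probability at least $1-C/d$.

**Lemma 8.6.** Let $u_0$ be admissible with $\langle u_0,k\rangle>0$. Let $u_{t+1}$ be the normalization of
$$u_t+\lambda_t(I-u_tu_t^\top)(k+e_t),\qquad0\le\lambda_t\le1/4,\quad\|e_t\|_2\le C_1\eta .$$
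If $\eta_0$ is small in terms of $C_1$ and $c_0$, then every $u_t$ satisfies the conditions of Definition 4.2, and
$$\langle u_t,k\rangle\ge\langle u_0,k\rangle/4,\qquad\|u_t-k\|_2\le4C_1\eta+8\exp\Big(-\frac1{16}\sum_{s<t}\lambda_s\Big).$$

**Signs.** Let $\pi_\ell=\sigma_1\cdots\sigma_\ell$. Replace $k^{(\ell)}$ by $\sigma_\ell k^{(\ell)}$ and $\phi_\ell(z)$ by $\pi_\ell\phi_\ell(\pi_\ell z)$. This multiplies $U_\ell$ by $\pi_\ell$ and preserves all assumptions. Multiplying both $y$ and $\gamma$ by $\pi_D$ leaves the iterates $w_t$ unchanged.

Under the hypothesis of part (b), the new activations differ from the old ones only by additive constants, which normalization removes. We may therefore assume that all $\sigma_\ell=1$.

**The good event.** Let $M=\prod_\ell\min(m_\ell,d_\ell^{-1/2})$, evaluated at $w_0$. For uniform $u$, the variable $\sqrt d\langle u,k\rangle$ has density at most $1$. Hence $\mathbb E(\sqrt pM)^{-1/2}\le5^D$, and by Markov's inequality $M\ge\delta^225^{-D}p^{-1/2}$ with probability at least $1-\delta$.

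We work on the event that this bound holds, all initial kernels are admissible, and the conclusion of Theorem 4.1 holds. By Lemma 8.5, this event has the probability claimed in Theorem 4.4. For Theorem 5.1 we use the second assertion of Lemma 8.5 instead. With probability at least $c^D$ it gives admissibility, positive signs and $M=p^{-1/2}$.

In both cases the sample size ensures $\Delta\le c^DM$, with $c$ as small as we need.

**First phase.** By (3.2), the updates are
$$w_{t+1}=w_t+\tau\gamma_t\nabla\hat\rho(w_t),\qquad\gamma_{t+1}=(1-\tau)\gamma_t+\tau\hat\rho(w_t).$$
By scale invariance, $\nabla_\ell\hat\rho$ is orthogonal to $w^{(\ell)}$, so the kernel norms never decrease.

We claim that $\bar w_t\in\mathcal R$ for all $t$, and that no $m_\ell$ falls below a quarter of its initial value. Suppose this holds up to time $t$. Theorems 4.1 and 4.3(a) give $c^DM\le\hat\rho(w_s)\le2$ for $s\le t$. Hence $0\le\gamma_t\le2$, and $\gamma_t\ge c^DM$ if $t\ge1/\tau$.

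Also $a_\ell\ge c^DM\sqrt{d_\ell}$, so $\Delta/a_\ell\le d_\ell^{-1/2}\le\eta_\ell$. The update of $\bar w^{(\ell)}$ therefore has the form in Lemma 8.6, with
$$\lambda_t=\tau\gamma_ta_\ell/\|w_t^{(\ell)}\|_2^2\le1/4 .$$
That lemma gives the claim at time $t+1$.

Each step in $w$ has length at most $\tau C^D\le c_*/4$. So the segment between consecutive iterates lies in $\mathcal W$, where the Hessian of $\mathcal L$ is at most $C^D$. Each step thus decreases $\mathcal L$ by at least $\tau\|\nabla\mathcal L\|_2^2/2$. By (3.2) the total decrease is at most $2$. Orthogonality of the steps now gives $\|w_t^{(\ell)}\|_2^2\le1+4\tau\le2$ for all $t$.

Consequently $\lambda_t\ge\tau c^DM^2$ for $t\ge1/\tau$. Lemma 8.6 proves part (a) for all $t\ge t_1=C^D\log n/(\tau M^2)$.

**Second phase.** For $t\ge t_1$ we have $\theta_{\max}\le C\eta_0\le c_1$. When the activations match, Theorem 4.3(b) and the norm bound give $\|\nabla\rho(w_t)\|_2^2\ge c^D(1-\rho(w_t))$. We also have
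$$2\langle\nabla\rho,\nabla\hat\rho\rangle\ge\|\nabla\rho\|_2^2+\|\nabla\hat\rho\|_2^2-\Delta^2 .$$
Together with the Hessian bound and $\tau\le C^{-D}$, these imply
$$\rho(w_{t+1})-\rho(w_t)\ge\frac{\tau\gamma_t}2\Big(c^D(1-\rho(w_t))-\Delta^2\Big).$$
After $C^D\log n/(\tau M)$ further steps, $1-\rho(w_t)\le C^D\Delta^2$ holds permanently.

A step of size $C^{-D}$ along $\nabla\rho(\bar w_t)$ stays in $\mathcal W$ and cannot raise $\rho$ above $1$. Hence $\|\nabla\rho(\bar w_t)\|_2^2\le C^D(1-\rho(w_t))$, and Theorem 4.3(b) gives $\theta_{\max}\le C^D\Delta$.

After another $\log n/\tau$ steps, the update for $\gamma$ gives $|\gamma_t-1|\le C^D\Delta$. Finally,
$$\|\gamma_t\hat F_{w_t}-f\|_{L^2}\le2\Delta+|\gamma_t-1|+\sqrt{2(1-\rho(w_t))}\le C^D\Delta .$$
Substituting the lower bound on $M$ proves both theorems. ∎

It remains to prove the two lemmas. We use two properties of $\xi$. For $0\le\alpha\le2$ and $\|u\|_4,\|u'\|_4\le8\sqrt\eta$,
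$$\xi(\alpha u)\le8\alpha\,\xi(u),\qquad|\xi(u)-\xi(u')|\le C\eta\|u-u'\|_2.\tag{8.15}$$
The first holds because every term has degree $1$ to $4$ in $u$. The second holds because the $i$th partial derivative is $O((|k_i|+|u_i|)^2)$ almost everywhere.

#### 8.4.1 Proof of Lemma 8.5

Write $u=Z/\|Z\|_2$ with $Z\sim\mathcal N(0,I/d)$. Decompose $Z=Gk+Z^\perp$, where $G\sim\mathcal N(0,1/d)$ is independent of $Z^\perp$. By Chebyshev's inequality, the event
$$E=\{1/2\le\|Z\|_2^2\le2,\ \ \|Z\|_4^4\le4/d\}$$
has probability at least $1-C/d$. On $E$ we have $\|u\|_4\le2d^{-1/4}\le2\sqrt\eta$ and $|\langle u,k\rangle|\ge|G|/2$. By (8.15), also $\xi(u)\le16\xi(Z^\perp)+C\eta|G|$. So for small $\eta_0$, the vector $u$ is admissible on $E$ as soon as $|G|\ge C\xi(Z^\perp)$.

The first sum in $\xi(Z^\perp)$ has expectation at most $C\eta/\sqrt d$. The three signed sums have means $0$, $\sum_ik_i(1-k_i^2)/d$ and $0$. By the Gaussian Poincaré inequality, their variances are at most $C\eta^2/d$. Hence $\mathbb E\xi(Z^\perp)\le C\kappa/\sqrt d$.

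Since $G$ has density at most $\sqrt d$, independence gives $\mathbb P(|G|<C\xi(Z^\perp))\le C\kappa$. This proves the first assertion.

Since $\kappa\le2$, we have $\xi(Z^\perp)\le C/\sqrt d$ with probability at least $1/2$. Independently, $\sqrt d\,G$ exceeds any prescribed constant with constant probability. Intersecting with $E$ costs at most $C/d\le C\eta_0^2$. This proves the second assertion. ∎

#### 8.4.2 Proof of Lemma 8.6

Each update is a nonnegative combination of $u_t$ and $k+e_t$. Therefore
$$u_t=\alpha_tu_0+\beta_t(k+\bar e_t),\qquad\alpha_t>0,\quad\beta_t\ge0,\quad\|\bar e_t\|_2\le C_1\eta\le1/2 .$$
Since $\|u_t\|_2=1$ and $\langle u_0,k\rangle>0$, we have $\alpha_t,\beta_t\le2$ and $\alpha_t+2\beta_t\ge1$. It follows that
$$\|u_t\|_4\le6\sqrt\eta+2C_1\eta\le8\sqrt\eta,\qquad\langle u_t,k\rangle\ge\alpha_t\langle u_0,k\rangle+\beta_t/2\ge\langle u_0,k\rangle/4 .$$
By (8.15) and admissibility,
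$$\xi(u_t)\le8\alpha_t\xi(u_0)+C\eta\beta_t\le c_0\big(\alpha_t\langle u_0,k\rangle+\beta_t/2\big)\le c_0\langle u_t,k\rangle .$$

In one step, $\beta_t/\alpha_t$ increases by
$$\frac{\lambda_t}{\alpha_t(1-\lambda_t\langle u_t,k+e_t\rangle)}\ge\frac{\lambda_t}{2\alpha_t}\ge\frac{\lambda_t}8\Big(1+\frac{\beta_t}{\alpha_t}\Big).$$
Thus $\alpha_t\le4/(1+\beta_t/\alpha_t)\le4\exp(-\sum_{s<t}\lambda_s/16)$. Finally,
$$\|u_t-k\|_2\le2\|u_t-\beta_tk\|_2\le2\alpha_t+4C_1\eta.\qquad∎$$

### 8.5 The correlational lower bound (Proof of Theorem 5.2)

Draw each kernel uniformly from the sphere, conditioned on having $\ell_4$ norm at most $2d^{-1/4}$. By Lemma 8.5, the condition has probability at least $1/2$.

Let $m_\ell$ be the overlaps of two independent teachers. Before conditioning, the even moments of $\sqrt d\,m_\ell$ are at most those of a standard normal. Hence $\mathbb Ee^{dm_\ell^2/4}\le4\sqrt2<6$, and
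$$\mathbb P\Big(d\sum_\ell m_\ell^2>KD\Big)\le6^De^{-KD/4}\le e^{-KD/8}.$$
By a union bound, there is a family $\mathcal F$ of $\lfloor e^{KD/16}\rfloor$ teachers in which every pair satisfies $d\sum_\ell m_\ell^2\le KD$. Every pair also has $\xi_\ell\le C/\sqrt d$. By (8.6) and the AM–GM inequality, its correlation is at most
$$C^D\prod_\ell\big(|m_\ell|+d^{-1/2}\big)\le(CK)^{D/2}p^{-1/2}$$
in absolute value. This is at most $\varepsilon^2/2$ if the constant in the theorem is large enough.

Suppose $r$ teachers have $|\mathbb E[fq]|>\varepsilon$ for one query $q$. Summing them with suitable signs and applying Cauchy–Schwarz gives $r^2\varepsilon^2\le r+r^2\varepsilon^2/2$. Thus $r\le2/\varepsilon^2$.

A predictor with squared error at most $1/2$ has, after normalization, correlation at least $1/\sqrt2>\varepsilon$ with $f$. We count it as one more query.

Let the oracle answer $0$ whenever that answer is allowed, and fix the algorithm's randomness. A teacher on which the algorithm succeeds must have correlation above $\varepsilon$, in absolute value, with one of the $Q+1$ queries of the all-zero transcript. There are at most $2(Q+1)/\varepsilon^2$ such teachers. Averaging over $\mathcal F$ and the randomness gives $2(Q+1)/\varepsilon^2\ge|\mathcal F|/2$. ∎
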